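\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}{\noindent\textbf{Proof.}}{\hfill$\diamond$\medskip}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\Sat}{{\rm Sat}}
\newcommand{\UnSat}{{\rm UnSat}}

\title{Almost Every Game with a Pure Equilibrium Is Generalized Weakly Acyclic: Sharp Counts and Convergence Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A game is generalized weakly acyclic (a GenWAG) if a pure Nash equilibrium can be reached from every action profile by moving only players who are not best responding. Yongacoglu et al.\ proved this property for $n$-player games under a hypothesis on induced subgames. We show that for generic games a pure equilibrium alone almost always suffices, and we determine the fraction of exceptions up to an absolute constant for all numbers of players and actions. With $N$ action profiles this fraction is $O((\log N)^2/N^3)$, which is best possible. When all players have $k$ actions we obtain its exact asymptotics, which change form at $k=5$. We also show that in a typical game with $Z\ge1$ pure equilibria, the satisficing Markov chain takes $(1+o(1))N/Z$ expected steps to converge from its worst initial profile.
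\end{abstract}

\section{Introduction}

This paper determines how often a finite game is a \emph{generalized weakly acyclic game} (GenWAG), and how long satisficing play then takes to find an equilibrium. The class was introduced by Yongacoglu, Hickey, Arslan, Pavel and Y\"uksel \cite{source}, whose main results on normal-form games are of two kinds. First, the Markov chain in which unsatisfied players choose uniformly at random converges to a pure equilibrium from every profile precisely in GenWAGs. Second, they give sufficient conditions. With two players, a pure equilibrium that is strict for one player is enough. With $n$ players, their Condition~0 asks that the equilibria of certain induced subgames extend to equilibria of the whole game.

The two-player condition covers every generic game with a pure equilibrium, but Condition~0 misses more than half of these games when $n$ is large (see the remark closing Section~\ref{sec:count}). The convergence theorem, for its part, gives no estimate of the time required in terms of the size of the game. We drop the hypothesis on subgames, count the games in which the conclusion then fails, and find the typical convergence time.

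Some exceptions are unavoidable. Hart and Mas-Colell \cite{HM} studied the same chain, proved that it converges in generic two-player games with a pure equilibrium, and gave a generic $3\times3\times3$ counterexample. Jaggard, Lutz, Schapira and Wright \cite{JLSW} showed that generic counterexamples exist exactly when $n\ge4$, or $n=3$ and everyone has at least three actions.

To our knowledge, the best bounds on the number of counterexamples follow from the work of Johnston, Savery, Scott and Tarbush on \emph{connected} games, which form a subclass of the GenWAGs. Among generic games with a pure equilibrium, the fraction that are not connected is at most $e^{-cn}$ if each player has at most $c'\sqrt{n/\log n}$ actions, for some constants $c,c'>0$ \cite{JSST1}. With $k$ actions each, it tends to $0$ as $n\to\infty$, uniformly in $k$, but has a positive limit for fixed $n\ge3$ as $k\to\infty$ \cite{JSST2}. These results do not estimate convergence times. Two-action games were treated earlier in \cite{ACSZ}, where the question of the time was raised for best response dynamics.

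We use the random model of \cite{JSST1,JSST2} and share their broad plan of showing that a reachable set either stays very small or spreads through the game. The idea of steering a satisficing path toward profiles with more unsatisfied players comes from the mixed-strategy analysis in \cite{paths}.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item[(i)] Lemma~\ref{lem:structure} sorts the minimal obstructions to generalized weak acyclicity in a generic game into four types.
\item[(ii)] Theorem~\ref{thm:count} gives the fraction of non-GenWAGs among generic games with a pure equilibrium. It is exact up to an absolute constant for all sizes of the action sets, and asymptotically exact under a mild growth condition. For example, the fraction is asymptotic to $4n(n-1)8^{-n}$ for two-action games and to $k^{18-12k}$ for three-player $k$-action games.
\item[(iii)] Theorem~\ref{thm:time} shows that the expected convergence time from the worst profile is typically $(1+o(1))N/Z$. This matches a coordinator who samples profiles uniformly and stops at the first equilibrium.
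\end{itemize}
The last two results count generic games. They do not replace Condition~0 as a test for a given game, and they do not cover games with ties.

\section{Normal-Form Games}

Let $\Gamma=(n,\bA,\mathbf r)$ be a finite game with $n\ge2$ players and profile set $\bA=\mathbb A^1\times\dots\times\mathbb A^n$. We write $\Sat(\ba)$ for the set of players who are best responding at $\ba$, and $\UnSat(\ba)$ for its complement in $[n]$. Equilibrium always means pure Nash equilibrium, and $Z$ is the number of equilibria.

\medskip
\noindent\textbf{Notation.} Put $k_i=|\mathbb A^i|$, ordered so that $2\le k_1\le\dots\le k_n$. Let $N=|\bA|$ and $\ell=\lceil\log_2N\rceil\ge n$. Unless stated otherwise, asymptotic notation refers to $N\to\infty$ and is uniform in $n,k_1,\dots,k_n$.

For $D\subseteq[n]$, the \emph{face} through $\ba$ with \emph{directions} $D$ consists of the profiles that agree with $\ba$ outside $D$. There are $\prod_i(k_i+1)\le N^2$ faces. A \emph{line} is a face with one direction, and a \emph{plane} is a face with two. Let $F(\ba)$ be the face through $\ba$ with directions $\UnSat(\ba)$.

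\begin{definition}[\cite{source}]
A \emph{satisficing path} is a sequence with $\ba_{t+1}\in F(\ba_t)$ for all $t$. The game is a \emph{GenWAG} if from every profile some satisficing path reaches an equilibrium. The \emph{satisficing Markov chain} draws $\ba_{t+1}$ uniformly from $F(\ba_t)$.
\end{definition}

\noindent\textbf{Random games.} A game is \emph{generic} if best responses to pure profiles are unique. Each line $L$ in direction $i$ then contains exactly one profile $\beta(L)$ at which $i$ is satisfied. In a \emph{random game} the $\beta(L)$ are independent and uniform on their lines. This is the law obtained from i.i.d.\ continuous rewards, and also from the uniform distribution on ordinal games without indifferences. For a fixed profile, the players are satisfied independently with probabilities $1/k_i$. The fraction we wish to compute is
\[
\varepsilon=\pp(\Gamma\text{ is not a GenWAG}\mid Z\ge1).
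\]
Dependence between profiles is handled by a standard negative correlation inequality (compare \cite{DR}).

\begin{lemma}\label{lem:neg}
Let $S\subseteq\bA$, and let $\mathcal U_{\ba}$, $\ba\in S$, be families of subsets of $[n]$, either all closed under subsets or all closed under supersets. Then
\[
\pp\big(\UnSat(\ba)\in\mathcal U_{\ba}\text{ for all }\ba\in S\big)\le\prod_{\ba\in S}\pp\big(\UnSat(\ba)\in\mathcal U_{\ba}\big).
\]
\end{lemma}

\begin{pf}
One line at a time, replace the indicators of $i\in\Sat(\ba)$ along a line in direction $i$ by independent variables with the same means. Given all other indicators, the event is either impossible or requires $j$ specified indicators on this line to equal $1$ (in the first case) or $0$ (in the second). Before the replacement its probability is at most $k_i^{-j}$ or $(1-1/k_i)^j$, respectively, and afterwards it equals this bound. At the end, distinct profiles are independent.
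\end{pf}

\section{Graph Theoretic Structure of Traps}

A set $T\subseteq\bA$ is \emph{closed} if $F(\ba)\subseteq T$ for all $\ba\in T$. A \emph{trap} is a nonempty closed set without an equilibrium. Thus a game is a GenWAG if and only if it has no trap. In a generic game,
\begin{equation}\label{eq:line}
\text{if a line $L$ meets a closed set $T$, then }\beta(L)\in T,
\end{equation}
because $L\subseteq F(\ba)$ for every $\ba\in L\setminus\{\beta(L)\}$. In particular, no line through an equilibrium meets a trap.

\begin{definition}
A \emph{circuit} is a cyclic sequence of distinct lines $L_1,\dots,L_m$, taken up to rotation, such that $L_t$ and $L_{t+1}$ meet in a single profile $\bb_t$, and $\bb_{t-1}\ne\bb_t$. Let $i_t$ be the direction of $L_t$. The circuit is \emph{active} if $\UnSat(\ba)=\{i_t\}$ for all $t$ and all $\ba\in L_t\setminus\{\bb_t\}$. A \emph{hexagon} is a circuit with directions $i,j,h,i,j,h$, where $i,j,h$ are distinct.
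\end{definition}

Hexagons are modelled on the three-player example of \cite{HM}. In an active circuit, $F(\ba)=L_t$ on $L_t\setminus\{\bb_t\}$ and $F(\bb_t)=L_{t+1}$. Hence the sets $L_t\setminus\{\bb_t\}$ are disjoint, their union is a minimal trap, and no other active circuit has the same union.

\begin{lemma}\label{lem:structure}
Every minimal trap $T$ of a generic game is of one of the following types:
\begin{itemize}
\item[(a)] a plane;
\item[(b)] the union of an active hexagon;
\item[(c)] the union of an active circuit of $m\ge7$ lines in which some three directions each occur at least twice;
\item[(d)] a set that strictly contains a plane, with $|T|\ge k_1k_2+k_3-1$.
\end{itemize}
A plane that is a trap is minimal. If $n=3$ and $Z\ge1$, only (b) and (c) occur.
\end{lemma}

\begin{pf}
\emph{Case 1: $T$ contains a plane}, with directions $i,j$. If the plane is closed, it equals $T$. Otherwise $T$ also contains a line in a third direction $h$, so $|T|\ge k_ik_j+k_h-1\ge k_1k_2+k_3-1$.

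\emph{Case 2: $T$ contains no plane.} Each profile of $T$ then has exactly one unsatisfied player. The map $L\mapsto F(\beta(L))$ acts on the set of lines $\{F(\ba):\ba\in T\}$ and always changes the direction. Any cycle of this map is an active circuit, whose union is $T$ by minimality.

Suppose that $i_1=i_3=i$, and put $j=i_2$. The profiles of $L_1$ and $L_3$ are paired by $k_i$ lines in direction $j$, so $j$ is satisfied at no more than $k_i$ of them. But $j$ is satisfied at the $2(k_i-1)$ profiles other than $\bb_1,\bb_3$. Hence $k_i=2$ and $j$ is unsatisfied at $\bb_3$, so $i_4=j$. The same argument for $L_2,L_4$ gives $k_j=2$. Then $L_1\cup L_3$ is a plane, a contradiction.

So any three consecutive directions are distinct. The step from $\bb_{t-1}$ to $\bb_t$ changes exactly coordinate $i_t$, so each direction that occurs does so at least twice. This gives (b) or (c).

A minimal trap inside a plane can only be of type (a), which proves the second assertion. If $n=3$, every plane meets a line through any given equilibrium, and \eqref{eq:line} gives the last assertion.
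\end{pf}

In particular, a generic three-player game with an equilibrium is a GenWAG if and only if it has no active circuit.

\section{Sufficiency of a Pure Equilibrium}\label{sec:count}

In this section $n\ge3$. We show that planes and hexagons account for essentially all exceptions.

\subsection{Planes and Hexagons}

By inclusion--exclusion, a random $k\times k'$ game has no equilibrium with probability
\[
q(k,k')=\sum_{m\ge0}(-1)^m\binom km\binom{k'}m\frac{m!}{(kk')^m};
\]
see \cite{GGN}. The terms $m=0,1$ cancel. The term $m=2$ is at least $1/8$, and the next is at most a third of it in size. Bonferroni's inequality therefore gives $q\ge1/12$. Define
\[
\Phi=\sum_{i<j}q(k_i,k_j)\Big(\frac{k_ik_j}N\Big)^{k_ik_j-1},\qquad
H=N\sum_{i<j<h}\ \prod_{p\in\{i,j,h\}}(k_p-1)\Big(\frac{k_p}N\Big)^{2(k_p-1)},
\]
and put $\lambda=H$ if $n=3$ and $\lambda=\Phi+H$ if $n\ge4$. Since $k_p\le N/4$,
\begin{equation}\label{eq:x}
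x_p:=(k_p-1)(k_p/N)^{k_p-1}\le k_p^2\,4^{2-k_p}/N\le4/N,
\end{equation}
so $H=O(n^3/N^5)$. If $n\ge4$, then $f=k_ik_j$ lies in $[4,N/4]$ and $(f/N)^{f-1}\le f^34^{4-f}/N^3\le64/N^3$. Thus
\begin{equation}\label{eq:lambda}
\lambda=O(\ell^2/N^3).
\end{equation}

\begin{lemma}\label{lem:first}
The expected number of planes that are traps is $\Phi$. The expected number of active hexagons is $H$. The expected number of active circuits as in Lemma~\ref{lem:structure}(c) is $o(H)$.
\end{lemma}

\begin{pf}
There are $N/(k_ik_j)$ planes with directions $i,j$. Such a plane is a trap exactly when all other players are satisfied throughout it and the two-player game on it has no equilibrium. These events are independent, with probabilities $(k_ik_j/N)^{k_ik_j}$ and $q(k_i,k_j)$.

An active circuit requires each player $p\ne i_t$ to be satisfied on $L_t\setminus\{\bb_t\}$, and these sets must be disjoint. By Lemma~\ref{lem:neg}, a circuit is active with probability at most
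\begin{equation}\label{eq:active}
\prod_t(k_{i_t}/N)^{k_{i_t}-1}.
\end{equation}

For a hexagon equality holds. After relabelling actions and omitting the constant coordinates, its lines are
\[
(*,1,0),\ (1,*,0),\ (1,0,*),\ (*,0,1),\ (0,*,1),\ (0,1,*).
\]
Their union is the set of triples containing both a $0$ and a $1$. The sets $L_t\setminus\{\bb_t\}$ partition it, and every other line meets it at most once. So the requirements above concern distinct lines. They include $\beta(L_t)=\bb_t$ for all $t$, and hence imply that the hexagon is active.

A hexagon in three given directions is specified by $\bb_0$, one of six orders of the directions, and a second action in each direction. Each hexagon arises six times, so there are $N(k_i-1)(k_j-1)(k_h-1)$ of them. This gives $H$.

For type (c), choose three directions that occur at least twice, and the positions of their last two occurrences (at most $m^6$ ways). Then choose the other $m-6$ directions, $\bb_0$, and the successive $\bb_t$. There are at most $k_{i_t}-1$ choices for $\bb_t$, and at most one at the last occurrence of a direction. By \eqref{eq:x} and \eqref{eq:active}, the expectation is at most
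\[
H\sum_{m\ge7}m^6\Big(\sum_px_p\Big)^{m-6}=O(Hn/N).
\]
\end{pf}

\subsection{Larger Traps}

Write $k_D=\prod_{i\in D}k_i$, so that $\pp(\UnSat(\ba)\subseteq D)=k_D/N$. Then
\[
\pp(|F(\ba)|\le y)\le\rho(y):=\sum_{D:\,k_D\le y}k_D/N.
\]
Fix an order on $\bA$. The \emph{search} from $\ba_1$ lists profiles $\ba_1,\ba_2,\dots$, where $\ba_{t+1}$ is the first unlisted element of $F(\ba_1)\cup\dots\cup F(\ba_t)$. It stops when all profiles reachable from $\ba_1$ have been listed.

\begin{lemma}\label{lem:search}
The probability that some search begins with $m$ profiles that all have $|F(\ba_t)|\le y$ is at most $N\rho(y)^m$.
\end{lemma}

\begin{pf}
The list is determined by $\ba_1$ and the sets $D_t=\UnSat(\ba_t)$. Its profiles are distinct, so by Lemma~\ref{lem:neg} given data occur with probability at most $\prod_tk_{D_t}/N$. Sum over the data.
\end{pf}

Let $s=\min\{k_1k_2,\ 2(k_1+k_2+k_3-3)\}$, the least number of profiles in a plane or hexagon. Since $4\le s\le6(k_3-1)$, a trap of type (d) has at least $7s/6$ profiles.

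\begin{proposition}\label{prop:large}
If $n\ge4$, the probability that there is a minimal trap $T\ne\bA$ with $|T|\ge7s/6$ is $o(\lambda)$.
\end{proposition}

\begin{pf}
We first note that
\begin{equation}\label{eq:lower}
\lambda\ge N\Big(\frac s{6N}\Big)^s\ge\frac{N^{1-s}}6.
\end{equation}
If $s=k_1k_2$, this follows from the first term of $\Phi$ and $12s\le6^s$. Otherwise it follows from the first term of $H$, since $\prod_{p\le3}(k_p-1)^{2(k_p-1)}\ge(s/6)^s$ by convexity of $u\log u$.

Put $y=s\ell^2$. If $k_D\le y$, then either $D\subseteq\{1,2\}$ or $k_32^{|D|-1}\le6k_3\ell^2$. So $|D|=O(\log\ell)$, and there are $N^{o(1)}$ such sets. Also $s^3\le36k_1k_2k_3k_4\le36N$. Hence, for large $N$,
\begin{equation}\label{eq:rho}
\rho(y)\le sN^{-1+o(1)}\le N^{-1/2}.
\end{equation}

We claim that, with probability $1-O(N^{-s})$, the only closed set containing a face of size at least $4s$ is $\bA$. Each step below uses Lemma~\ref{lem:neg} and a union bound over faces.

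\emph{Step 1.} Every face of size at least $4s$ contains a profile with $|F(\ba)|>y$, except with probability $N^2N^{-2s}\le N^{-s}$.

\emph{Step 2.} Suppose $k_3\ge n$. Then $\pp(F(\ba)=\bA)\ge\frac14(1-1/n)^{n-2}\ge\frac1{12}$. Every face larger than $y$ contains such a profile, except with probability $N^2e^{-y/12}\le N^{-s}$, and the claim follows. In the remaining steps $k_3<n$, so $s\le6\ell$.

\emph{Step 3.} The set $\UnSat(\ba)$ stochastically dominates a uniform subset of $[n]$, and $k_Dk_{[n]\setminus D}=N$. So $\pp(|F(\ba)|\ge\sqrt N)\ge1/2$. Every face larger than $y$ contains such a profile, except with probability $N^22^{-y}\le N^{-s}$.

\emph{Step 4.} Let $n_2$ be the number of two-action players. Call a face \emph{wide} if its directions include at least $0.7n_2-\frac12$ of these players and all other players. The face $F(\ba)$ is wide if the following are unsatisfied: all players with $k_i\ge3$, a fixed set of $\lfloor0.4n_2\rfloor$ two-action players, and at least half of the rest. As $1-1/k\ge k^{-0.4}$ for $k\ge3$, this has probability at least $N^{-0.4}/2$. So every face of size at least $\sqrt N$ contains a profile with $F(\ba)$ wide, except with probability $N^2\exp(-N^{0.1}/2)$.

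\emph{Step 5.} For a wide face $Q$ and any profile $\bz$,
\begin{align*}
\sum_{\ba\in Q}\pp(\bz\in F(\ba))&=\sum_{\ba\in Q}\ \prod_{i:\,a^i\ne z^i}\Big(1-\frac1{k_i}\Big)\\
&\ge\Big(\frac32\Big)^{0.7n_2-1/2}2^{-0.3n_2-1/2}\prod_{i:\,k_i\ge3}\Big(k_i-1+\frac1{k_i}\Big)\ge\frac{N^{0.1}}2,
\end{align*}
where we used $(3/2)^{0.7}>2^{0.4}$. So for all such $Q$ and $\bz$, some $\ba\in Q$ has $\bz\in F(\ba)$, except with probability $N^3\exp(-N^{0.1}/2)$. Since $s\le6\ell$, the last two errors are $O(N^{-s})$. This proves the claim.

By \eqref{eq:lower}, $N^{-s}=o(\lambda)$. On the event of the claim, a trap as in the statement has $|F(\ba)|<4s\le y$ throughout. By minimality, a search from any of its profiles lists all of it. By Lemma~\ref{lem:search}, \eqref{eq:lower} and \eqref{eq:rho}, such a search exists with probability at most
\[
N\rho(y)^{7s/6}\le\lambda\Big(\frac{6N\rho(y)}s\,\rho(y)^{1/6}\Big)^s\le\lambda\big(N^{-1/12+o(1)}\big)^s=o(\lambda).
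\]
\end{pf}

\subsection{The Fraction of Exceptions}

Recall that $\varepsilon=0$ if $n=2$, or if $n=3$ and $k_1=2$ \cite{HM,JLSW}. The first main result covers every other case.

\begin{theorem}\label{thm:count}
There are absolute constants $c,C>0$ such that
\[
c\lambda\le\varepsilon\le C\lambda
\]
whenever $n\ge4$, or $n=3$ and $k_1\ge3$. Moreover, $\varepsilon/\lambda\to1$ as $k_1k_2\cdots k_{n-2}\to\infty$.
\end{theorem}

\begin{pf}
Let $E$ range over the events that a given hexagon is active and, if $n\ge4$, that a given plane is a trap. Let $T_E$ be the corresponding set of profiles. Then $\sum_E\pp(E)=\lambda$. By Lemmas~\ref{lem:structure} and~\ref{lem:first} and Proposition~\ref{prop:large}, the probability that $Z\ge1$ and a trap exists, but no $E$ occurs, is $o(\lambda)$.

The event $E$ depends only on the lines meeting $T_E$. Suppose $E$ and $E'$ both occur and some line meets both $T_E$ and $T_{E'}$. By \eqref{eq:line} these minimal traps intersect, so they coincide and $E=E'$. Distinct events are therefore disjoint or independent, and
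\begin{equation}\label{eq:pairs}
\sum_{E\ne E'}\pp(E\cap E')\le\lambda^2=o(\lambda).
\end{equation}

Let $\bA_E$ be the set of profiles lying on no line that meets $T_E$. Put $\alpha_E=|\bA_E|/N$, and let $p_E$ be the probability that $\bA_E$ contains an equilibrium. This last event is independent of $E$, and on $E$ all equilibria lie in $\bA_E$. Bonferroni's inequalities now give
\begin{equation}\label{eq:main}
\varepsilon\,\pp(Z\ge1)=\sum_E\pp(E)\,p_E+o(\lambda).
\end{equation}
Each profile is an equilibrium with probability $1/N$. By Lemma~\ref{lem:neg} and a union bound, $\pp(Z\ge1)\ge1-1/e$ and
\begin{equation}\label{eq:pE}
1-e^{-\alpha_E}\le p_E\le\pp(Z\ge1)\le p_E+1-\alpha_E.
\end{equation}

We next bound $\alpha_E$, labelling hexagons as in Lemma~\ref{lem:first}. If $n=3$, then $\bA_E$ contains all profiles with no coordinate in $\{0,1\}$, so $\alpha_E\ge\prod_i(1-2/k_i)\ge1/27$. If $n\ge4$ and $T_E$ is a plane, then $\bA_E$ contains the profiles that differ from it in two given constant coordinates, so $\alpha_E\ge1/4$. For a hexagon with $n\ge4$, it contains the profiles that differ in a given constant coordinate and have no $0$ in the three varying ones, so $\alpha_E\ge1/16$.

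Thus \eqref{eq:main} and \eqref{eq:pE} give the two-sided bound for large $N$. Only finitely many $(k_1,\dots,k_n)$ remain, and for each of them $\varepsilon\ge\pp(E)p_E>0$.

For the last assertion it suffices that $\alpha_E\to1$ uniformly, apart from events of total probability $o(\lambda)$. For $n=3$ this follows from the bound above. For $n\ge4$, the events with $|T_E|\ge7s/6$ have total probability $o(\lambda)$, by Proposition~\ref{prop:large} and \eqref{eq:pairs}. The others have $|T_E|\le7k_{n-1}$, so
\[
1-\alpha_E\le\frac{|T_E|\,nk_n}N\le\frac{7n}{k_1\cdots k_{n-2}}\to0.
\]
\end{pf}

\begin{corollary}\label{cor:count}
For all $n\ge2$ and all action sets, $\varepsilon=O((\log N)^2/N^3)$. If $n\ge3$ and every player has $k$ actions, then as $n+k\to\infty$,
\[
\varepsilon\sim
\begin{cases}
\dbinom n2\,q(k,k)\,k^{-(n-2)(k^2-1)},&k=2,3,4,\\[10pt]
\dbinom n3\,(k-1)^3\,k^{\,n-6(n-1)(k-1)},&k\ge5.
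\end{cases}
\]
\end{corollary}

\begin{pf}
The first claim follows from \eqref{eq:lambda}. The two displayed expressions are $\Phi$ and $H$, and
\[
\frac\Phi H=\frac{3q(k,k)}{(n-2)(k-1)^3}\,k^{\,6k-8-(n-2)(k^2-6k+6)}.
\]
The quantity $k^2-6k+6$ is negative for $k=2,3,4$ and positive for $k\ge5$. The ratio therefore tends to $\infty$ in the first case and to $0$ in the second.
\end{pf}

As $q(2,2)=1/8$, two-action games have $\varepsilon\sim4n(n-1)/N^3$. So the general bound is best possible.

\medskip
\noindent\emph{Remark.} Condition~0 of \cite{source} asks that for every $\ba$ there be an equilibrium $\bz$ with the following property: for each $S\subseteq\Sat(\ba)$, every equilibrium of the subgame that freezes the players outside $S$ at $\bz$ gives an equilibrium of $\Gamma$. It fails if $\bz$ is the only equilibrium and some plane through $\bz$ contains a second profile at which both players of that plane are satisfied.

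Given that $\bz$ is an equilibrium, each of the $\binom n2$ planes through it contains such a profile independently, with probability at least $1-e^{-1/4}$ by Lemma~\ref{lem:neg}. Summing over $\bz$, the probability that $Z=1$ and Condition~0 holds is at most $e^{-n(n-1)/8}$. As $n\to\infty$, $Z$ is asymptotically Poisson with mean $1$ \cite{RS}. So Condition~0 fails in at least a fraction $1/(e-1)-o(1)\approx0.58$ of the generic games with an equilibrium.

\section{The Speed of Satisficing Markov Chains}

Now let $n\ge2$. Start the chain at time $0$, and let $\tau$ be the first time at which it is at an equilibrium. For a fixed game, let $M$ be the largest expected value of $\tau$ over initial profiles. It is finite exactly when the game is a GenWAG.

Put $t_*=\ell^3$, and call a face \emph{large} if it has more than $N^{1/10}$ profiles. The binary entropy of $1/10$ is below $0.47$, so for large $N$,
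\begin{equation}\label{eq:small}
\rho(N^{1/10})\le N^{-9/10}\sum_{j\le\ell/10}\binom\ell j\le N^{-9/10}\,2^{0.47\ell}\le N^{-2/5}.
\end{equation}

\subsection{Spreading from a Large Face}

For a deterministic function $V\ge0$ on faces, define
\[
KV(Q)=\ee\,\frac1{|Q|}\sum_{\ba\in Q}V(F(\ba)),\qquad BV(Q)=|Q|^{-1/3}\big(K(V^{3/2})(Q)\big)^{2/3}.
\]
The Markov kernel $K$ describes a chain whose game is drawn afresh at each step. The operator $B$ will bound the error made by keeping one game throughout.

We use the following inequality of McDiarmid and Reed \cite{MR}. Let $Y\ge0$ be a function of independent variables, and let $Y_j$ be its infimum over the $j$th variable. If $Y-Y_j\le1$ for all $j$ and $\sum_j(Y-Y_j)\le cY$, then for $x>0$,
\[
\pp(Y\le\ee Y-x)\le\exp\Big(-\frac{x^2}{2c\,\ee Y+2x/3}\Big).
\]

\begin{lemma}\label{lem:transfer}
Let $\delta=\ell^{-4}$. For fixed $V$ and $Q$, with probability at least $1-e^{-\ell^2}$,
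\[
\frac1{|Q|}\sum_{\ba\in Q}V(F(\ba))\ge(1-\delta)KV(Q)-2\ell^7BV(Q).
\]
\end{lemma}

\begin{pf}
We may assume that $\theta:=|Q|\,BV(Q)>0$. Put $f_{\ba}=\min\{V(F(\ba))/\theta,1\}$, $X=\sum_{\ba\in Q}f_{\ba}$ and $\mu=\ee X$. Since $V-\min\{V,\theta\}\le V^{3/2}\theta^{-1/2}$,
\[
\theta\mu/|Q|\ge KV(Q)-BV(Q).
\]
Moving one $\beta(L)$ changes $F(\ba)$ at only two profiles, both on $L$. So it lowers $X$ by at most $\min\{2,\sum_{\ba\in L\cap Q}f_{\ba}\}$. Each profile lies on $n$ lines, so the inequality applies to $Y=X/2$ with $c=n$.

It gives $\pp(X<\mu-x)\le\exp(-x^2/(6n\mu))$ for $x\le\mu$, and the event is empty for $x>\mu$. Take $x=\sqrt{6\ell^3\mu}\le\delta\mu+\frac32\ell^7$, and multiply $X\ge\mu-x$ by $\theta/|Q|$.
\end{pf}

For a face with $|Q|>1$, let $g^{\bz}_t(Q)$ be the probability that the chain started uniformly in $Q$ is at $\bz$ at time $t$ and has met no equilibrium earlier. Put $g_t^{\bz}(Q)=0$ if $|Q|=1$. Then
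\begin{equation}\label{eq:rec}
g^{\bz}_{t+1}(Q)=\frac1{|Q|}\sum_{\ba\in Q}g^{\bz}_t(F(\ba))\qquad(|Q|>1).
\end{equation}

\begin{proposition}\label{prop:spread}
With probability at least $1-N^3t_*e^{-\ell^2}$, we have $g^{\bz}_t(Q)\ge(1-o(1))/N$ for all profiles $\bz$, all large faces $Q$, and all $2\ell\le t\le t_*$.
\end{proposition}

\begin{pf}
\emph{Step 1: a deterministic lower bound.} Fix $\bz$. Let $W_0(Q)=N\mathbf 1\{\bz\in Q\}/|Q|$ and $W_t=K^tW_0$. Define
\[
V_0(Q)=W_0(Q)-N\mathbf 1\{Q=\{\bz\}\},\qquad V_{t+1}=\max\{0,\ (1-\delta)KV_t-2\ell^7BV_t\}.
\]
These functions do not depend on the game. So, with the stated probability, Lemma~\ref{lem:transfer} holds for all $\bz$, all faces, and all $V_t$ with $t<t_*$.

We have $V_0=Ng_0^{\bz}$. Each $V_{t+1}$ vanishes on singletons, where $KV_t\le BV_t$. Induction with \eqref{eq:rec} gives $Ng_t^{\bz}\ge V_t$. Also $V_t\le W_t$ and $KV_0=W_1-W_0/N$. Unrolling the recursion, we obtain
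\begin{equation}\label{eq:unroll}
Ng_t^{\bz}\ge(1-\delta)^t\Big(W_t-\frac{W_{t-1}}N\Big)-2\ell^7\sum_{r+u=t-1}K^rBW_u.
\end{equation}

\emph{Step 2: product structure.} Write a face as a word whose $i$th letter is $*$ if $i$ is a direction, and is the fixed action otherwise. Then $K$ is a product of kernels $K_i$. With $k=k_i$, the kernel $K_i$ moves to $*$ with probability $1-1/k$. Otherwise it keeps a fixed action, or replaces $*$ by a uniform action.

Its stationary law is $\pi_i(*)=1-1/k$ and $\pi_i(x)=k^{-2}$ for each action $x$. A fixed action is kept for $r$ steps in a row with probability $k^{-r}$, so $K_i^r(\sigma,\cdot)\le(1+k^{2-r})\pi_i$ for every letter $\sigma$ and $r\ge1$. With $\pi=\prod_i\pi_i$ and $N$ large, it follows that
\begin{equation}\label{eq:mix}
K^r(Q,\cdot)\le2\pi\qquad(r\ge\ell).
\end{equation}

Next, $W_0=\prod_iw_i$, where $w_i(*)=1$, $w_i(z^i)=k_i$, and $w_i=0$ elsewhere. Since $K_i(w_i-1)=(w_i-1)/k_i$,
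\begin{equation}\label{eq:W}
W_u=\prod_i\big(1-k_i^{-u}+k_i^{-u}w_i\big),\qquad\text{and}\quad W_u=1+O(n/N)\text{ for }u\ge\ell.
\end{equation}
The first term in \eqref{eq:unroll} is therefore $1-o(1)$.

\emph{Step 3: the error in stationarity.} For a nonnegative product function we have $\pi(B\prod_iv_i)=\prod_i\varphi_i(v_i)$, where
\[
\varphi_i(v)=\pi_i(*)\,k_i^{-1/3}\big(K_i(v^{3/2})(*)\big)^{2/3}+\sum_{x\in\mathbb A^i}\pi_i(x)\big(K_i(v^{3/2})(x)\big)^{2/3}.
\]
This is a sum of weighted $L^{3/2}$ norms, so it is convex in $v$. With $k=k_i$ and $\omega=1-1/k$,
\begin{align*}
\varphi_i(1)&=1-\omega(1-k^{-1/3}),\\
\varphi_i(w_i)&=\omega k^{-1/3}(\omega+k^{-1/2})^{2/3}+k^{-2}(\omega+k^{1/2})^{2/3}+(k-1)k^{-2}\omega^{2/3}.
\end{align*}
Concavity of $x^{2/3}$, applied to the last two terms, gives
\[
\varphi_i(w_i)\le(\omega+k^{-1/2})^{2/3}\varphi_i(1)\le(5/4)^{2/3}\varphi_i(1).
\]
For $k\ge3$ we have $\varphi_i(1)<0.8$, so $\varphi_i(w_i)<1$. For $k=2$, direct evaluation gives $\varphi_i(w_i)<0.450+0.386+0.158<1$.

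Both quantities are thus below $1$ for every $k$, and both are $O(k^{-1/3})$. So both are at most $k^{-\gamma}$ for an absolute $\gamma\in(0,1/30]$. By \eqref{eq:W} and convexity,
\[
\pi(B1)\le N^{-\gamma},\qquad\pi(BW_u)\le N^{-\gamma}\quad\text{for all }u\ge0.
\]

\emph{Step 4: summing the errors.} Let $Q$ be large and $r+u=t-1\ge2\ell-1$. If $r\ge\ell$, then $K^rBW_u(Q)\le2N^{-\gamma}$ by \eqref{eq:mix}.

Otherwise $u\ge\ell$, and $BW_u\le2B1$ by \eqref{eq:W}. For $r=0$ we have $B1(Q)=|Q|^{-1/3}\le N^{-\gamma}$. For $r\ge1$ the set of directions has the same law under $K^r(Q,\cdot)$ as under $\pi$, so $K^rB1(Q)=\pi(B1)\le N^{-\gamma}$. The second term in \eqref{eq:unroll} is therefore $O(\ell^{10}N^{-\gamma})=o(1)$.
\end{pf}

\subsection{Early Absorption}

Proposition~\ref{prop:spread} bounds from below the rate at which equilibria are found. The next lemma gives a matching upper bound on average. Let $\psi=\psi(\Gamma)$ be the probability that $\tau\le t_*$ from a uniform initial profile.

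\begin{lemma}\label{lem:early}
$\ee\,\psi\le(1+o(1))\,t_*/N$.
\end{lemma}

\begin{pf}
Run the chain until time $\min\{\tau,t_*\}$, revealing only the sets $\UnSat(\ba_t)$. Given the history, the $\beta(L)$ are independent, and each is either known or uniform on the unvisited part of $L$. Let $\bz$ be unvisited, with $j_i$ visited profiles on its line in direction $i$. For every $S\subseteq[n]$,
\[
\pp(S\subseteq\Sat(\bz)\mid\text{history})\le\kappa(\bz)\prod_{i\in S}\frac1{k_i},\qquad\kappa(\bz)=\prod_i\frac{k_i}{k_i-j_i}.
\]

Call two profiles \emph{near} if they differ in at most two coordinates, and only in coordinates with $k_i\le t_*^2$. Each profile is near $N^{o(1)}$ profiles, including itself. Since $\sum_ij_i\le t_*$, the directions with $k_i>t_*^2$ contribute a factor at most $(1-1/t_*)^{-1}$ to $\kappa(\bz)$. The other directions contribute at most $2^j$, where $j$ is the sum of their $j_i$. These $j$ visited profiles are near $\bz$ and near one another. In particular, $\kappa(\bz)=1+o(1)$ if $\bz$ is near no visited profile.

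Call time $t$ \emph{irregular} if $\ba_t$ is new and $F(\ba_t)$ is not large, or if $F(\ba_{t-1})$ is large and $\ba_t$ is near an earlier profile. Every maximal run of times with non-large faces begins at an irregular time. A time at which a new profile is near an earlier one is either irregular or immediately follows such a run. So after $m$ irregular times we have $j\le2m+1$.

While fewer than $30$ irregular times have occurred, $\kappa$ is thus at most an absolute constant $C$. By \eqref{eq:small}, the next time is then irregular with conditional probability at most $CN^{-2/5}+N^{-1/10+o(1)}$. Hence an irregular time occurs with probability $o(1)$, and $30$ occur with probability at most $N^{-3+o(1)}$.

Before the thirtieth, the next profile is an equilibrium with conditional probability at most $(1+o(1))/N$ if the current face is large. Otherwise the bound is $C/N$, and an irregular time has already occurred. Summing over times proves the lemma.
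\end{pf}

\subsection{The Convergence Time}

We can now prove the second main result.

\begin{theorem}\label{thm:time}
Let $n\ge2$, with arbitrary action sets.
\begin{itemize}
\item[(i)] For all $\eta,d>0$ and all $N\ge N_0(\eta,d)$,
\[
\pp\big(\Gamma\text{ is a GenWAG and }M>(1+\eta)N/Z\big)\le N^{-d}.
\]
Hence $M\le(1+\eta)N/Z$ in all but a fraction $O_\eta((\log N)^2/N^3)$ of the generic games with an equilibrium.
\item[(ii)] Conditionally on $Z\ge1$, we have $ZM/N\to1$ in probability as $N\to\infty$.
\end{itemize}
\end{theorem}

\begin{pf}
\emph{Part (i).} Fix an integer $m\ge10(d+3)$, and consider a face of size $f\ge m$. By Lemma~\ref{lem:neg} and \eqref{eq:small}, the probability that $F(\ba)$ is non-large for at least half of its profiles is at most $2^fN^{-f/5}\le N^{-m/10}$. By Lemma~\ref{lem:search}, the probability that some search begins with $m$ profiles having $|F(\ba)|\le m$ is at most $N^{1-2m/5}$.

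With probability at least $1-N^{-d}$, none of these events occurs and the conclusion of Proposition~\ref{prop:spread} holds. Fix a GenWAG with these properties.

A search that stops has listed an equilibrium. So among the first $m$ profiles of any search, some profile is an equilibrium or has $|F(\ba)|>m$. The first such profile is reached in fewer than $m$ steps through earlier profiles of the list, and the chain follows that path with probability at least $m^{-m}$. If it is not an equilibrium, one more step gives a profile with a large face with probability at least $1/2$. Repeating this argument shows that
\begin{equation}\label{eq:escape}
\begin{gathered}
\text{from any profile, with probability $1-o(1)$, the chain reaches}\\
\text{an equilibrium or a profile with a large face within $\ell$ steps.}
\end{gathered}
\end{equation}

Now sum Proposition~\ref{prop:spread} over equilibria $\bz$ and times $2\ell\le t\le t_*$. The events involved are disjoint. So from the uniform law on any large face,
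\begin{equation}\label{eq:hazard}
\text{$\tau\le t_*$ has probability at least }(1-o(1))Zt_*/N.
\end{equation}
In particular this lower bound is at most $1$. By \eqref{eq:escape} and \eqref{eq:hazard}, each block of $t_*+\ell+1$ steps ends in absorption with probability at least $(1-o(1))Zt_*/N$, whatever its initial profile. Thus $M\le(1+o(1))N/Z$. The last sentence of (i) follows from Corollary~\ref{cor:count} on taking $d=3$.

\emph{Part (ii).} Only the lower bound remains. Let $G$ be the event of Proposition~\ref{prop:spread}. Statement \eqref{eq:hazard} uses only $G$. Applying it to the face $\bA$ gives
\[
N\psi/t_*-(1-o(1))Z\mathbf 1_G\ge0.
\]
Also $\ee[Z\mathbf 1_G]\ge1-N\pp(G^c)=1-o(1)$. By Lemma~\ref{lem:early}, the displayed nonnegative variable has mean $o(1)$. Markov's inequality shows that, with probability $1-o(1)$, we have $\psi\le(Z+o(1))t_*/N$ and $Z\le\ell$.

Conditionally on $Z\ge1$, with probability $1-o(1)$ the game has these properties and is also a GenWAG as in part~(i). Fix such a game, and let $M_0\le M<\infty$ be the mean of $\tau$ from a uniform initial profile.

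An \emph{attempt} runs the chain for at most $\ell$ steps, until it reaches an equilibrium or a profile with a large face. In the latter case it runs $2\ell+1$ further steps. By Proposition~\ref{prop:spread}, each profile is then occupied, with no earlier absorption, with conditional probability at least $3/(4N)$. Using an auxiliary coin, we can therefore declare a \emph{restart} with probability $3/4$, in such a way that at a restart the position is exactly uniform and no equilibrium was met earlier. By \eqref{eq:escape}, each attempt ends in absorption or a restart with probability at least $1/2$.

Start uniformly, wait $t_*-7\ell^2$ steps, and then make up to $2\ell$ attempts. They finish by time $t_*$, and all fail with probability at most $N^{-2}$. So a restart occurs with probability at least $1-\psi-N^{-2}$. By the Markov property,
\[
M_0\ge(1-\psi-N^{-2})(t_*-7\ell^2+M_0).
\]
Rearranging gives $M_0\ge(1-o(1))N/Z$.
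\end{pf}

\section{Conclusion}

In a generic game, the existence of a pure equilibrium implies generalized weak acyclicity outside a fraction of order $\lambda$, and the exceptions come essentially from planes and hexagons. No revision process in which satisfied players keep their actions can leave a trap, so none has a smaller exceptional set than the satisficing Markov chain. That chain typically converges in $(1+o(1))N/Z$ expected steps. The proofs use the uniqueness of best responses and their independence across lines. Games with ties, and stochastic games with stationary policies as actions, remain to be treated.

\begin{thebibliography}{99}
\bibitem{ACSZ} B.~Amiet, A.~Collevecchio, M.~Scarsini and Z.~Zhong. Pure Nash equilibria and best-response dynamics in random games. \emph{Mathematics of Operations Research} 46, 2021.
\bibitem{DR} D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures \& Algorithms} 13, 1998.
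\bibitem{GGN} K.~Goldberg, A.~J.~Goldman and M.~Newman. The probability of an equilibrium point. \emph{Journal of Research of the National Bureau of Standards} 72B, 1968.
\bibitem{HM} S.~Hart and A.~Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. \emph{Games and Economic Behavior} 57:286--303, 2006.
\bibitem{JLSW} A.~D.~Jaggard, N.~Lutz, M.~Schapira and R.~N.~Wright. Self-stabilizing uncoupled dynamics. arXiv:1403.5791, 2014.
\bibitem{JSST1} T.~Johnston, M.~Savery, A.~Scott and B.~Tarbush. Game connectivity and adaptive dynamics. arXiv:2309.10609, 2023.
\bibitem{JSST2} T.~Johnston, M.~Savery, A.~Scott and B.~Tarbush. Game connectivity and adaptive dynamics in many-action games. arXiv:2601.05965, 2026.
\bibitem{MR} C.~McDiarmid and B.~Reed. Concentration for self-bounding functions and an inequality of Talagrand. \emph{Random Structures \& Algorithms} 29, 2006.
\bibitem{RS} Y.~Rinott and M.~Scarsini. On the number of pure strategy Nash equilibria in random games. \emph{Games and Economic Behavior} 33, 2000.
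\bibitem{paths} B.~Yongacoglu, G.~Arslan, L.~Pavel and S.~Y\"uksel. Paths to equilibrium in games. arXiv:2403.18079, 2024.
\bibitem{source} B.~Yongacoglu, G.~Hickey, G.~Arslan, L.~Pavel and S.~Y\"uksel. Satisficing paths to equilibrium, generalized weakly acyclic games, and learning. arXiv:2403.18086, 2024.
\end{thebibliography}

\end{document}
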